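# Geo-Private Resilient Vector Consensus over Byzantine Broadcast Has Optimal Mean-Square Error Θ(d/ρ) at Every Fixed Fault Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n$ agents that must agree on a vector in $\mathbb R^d$, $d\ge2$, close to the convex hull of the normal agents' initial states. All messages together must satisfy $\rho$-concentrated geo-privacy with respect to the largest displacement of an initial state. The bound stated by Liu et al. for the mean-square error is at least $nd/(2\rho)$. We remove the factor $n$, assuming that the network supports Byzantine broadcast and that a fixed set of at most $f=(1-\theta)n/(d+1)$ agents is faulty. For every fixed margin $\theta>0$, our algorithm reaches exact agreement in finite time with error $O(d/\rho)$. Every protocol has error at least $d/(2\rho)$, and our algorithm attains this constant as $\theta\to1$. A margin is needed: for fixed $d$ and $n=(d+1)f+1$, the optimal error is $\Theta(n\log n/\rho)$. The algorithm uses no trusted party, common coin or cryptography. Its local computation is exponential in the worst case.

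## I. Introduction

Rendezvous, formation control and distributed learning all require a group of agents to settle on one vector. When some agents are Byzantine, *resilient vector consensus* asks that this vector lie in the convex hull of the normal agents' initial states. These states are often sensitive, and hiding them requires noise, which moves the final value away from the hull. The question is how small that displacement can be.

Liu, Zhao, Chai, Cheng and Chen [1] formulated this question using concentrated geo-privacy (CGP) [2]. Their definition protects the entire configuration: it allows all initial states to move at once and measures the largest move. We keep this definition. Related work falls into three groups.

**Resilient vector consensus** without privacy requires $n>(d+1)f$, and the standard solution intersects convex hulls by Helly's theorem [3]. Centerpoints give an iterative version [4]. Recent papers improve their computation [5], improve convergence rates [6], and use committees to reduce communication [7].

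**Privacy-preserving consensus and aggregation** have been studied for averaging [8] and for scalar states with faults [9]. Local noise is known to magnify the influence of faulty participants [10], and the joint cost of privacy and robustness in learning is analyzed in [11], [12]. Committees are used for private robust aggregation in [13]. These works concern differential privacy, rather than the configuration-level CGP of [1].

**Privacy-preserving resilient vector consensus** is treated in [1] by the algorithm PP-ADRC. At time $t$, every agent adds Gaussian noise of variance $\lambda^2\upsilon^{2t}$ and moves toward a centerpoint. The stated guarantees are a final value with expectation in the hull, total variance at most $d\lambda^2/(1-\upsilon^2)$, and CGP with a parameter $\rho\ge n/(2\lambda^2)$. The resulting error bound is never below $nd/(2\rho)$. Moreover, the expectation claim and the graph condition both need correction (Remark 2).

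A small committee would consume less of the privacy budget than the whole network, but two obstacles arise. (i) A committee is sometimes captured by faulty agents, and the damage is then unbounded. (ii) Larger committees can limit the damage only if their safe regions intersect that of the small one, although faulty agents may report differently to each. Our main technical step is a Helly-type lemma that makes the regions of all committees intersect in every execution.

For networks with Byzantine broadcast and at most $f=(1-\theta)n/(d+1)$ faulty agents fixed in advance, the contributions are as follows.

- For every $\theta>0$, we give a $\rho$-CGP algorithm with finite-time agreement and mean-square error $O\big([d/\theta+\min\{n,d/\theta^2\}\log(2/\theta)]/\rho\big)$. For fixed $\theta$, this improves the bound stated in [1] by a factor of order $n$.
- As $\theta\to1$, the final value is a point of the hull plus independent Gaussian noise of covariance $I_d/(2\rho)$, up to a remainder of smaller order.
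- We prove lower bounds for arbitrary interactive protocols. They match in order for fixed $\theta$, in the leading constant as $\theta\to1$, and in order near the threshold $n=(d+1)f+1$ for fixed $d$.

Section II collects the tools, and Section III presents the model and the algorithm. Sections IV and V treat convergence and privacy, and Section VI concludes.

## II. Preliminaries

**Basic Notations:** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and $e_1,\dots,e_d$ is the standard basis. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Privacy Notions:** The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(dP/dQ)^\alpha\big].$$
It dominates the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$. For $P=\mathcal N(x,\sigma^2I_d)$ and $Q=\mathcal N(x',\sigma^2I_d)$, it equals $\alpha\|x-x'\|^2/(2\sigma^2)$.

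**Trimmed Regions:** A *cloud* $\nu$ is a finite indexed family of points $y_i$ with masses $\nu_i\ge0$. Its total mass is $|\nu|$. We write $\nu'\le\nu$ if $\nu'$ has the same points and no larger masses. Fix $\beta>0$. If $|\nu|\ge\beta$, call weights $w$ *feasible* when $0\le w_i\le\nu_i/\beta$ and $\sum_iw_i=1$, and put
$$Z(\nu)=\Big\{\sum_iw_iy_i:\ w\text{ feasible}\Big\},\qquad h(\nu,u)=\max_{z\in Z(\nu)}u^\top z .$$
The compact convex set $Z(\nu)$ is a zonoid trimmed region [14]. For $0\le a\le|\nu|-\beta$, define
$$T_a(\nu,u)=\min\{h(\nu',u):\ \nu'\le\nu,\ |\nu'|\ge|\nu|-a\}.$$
Thus $T_0=h$ and $T_a(\nu,0)=0$. Part (a) below is a case of an inequality of Embrechts, Liu and Wang [15].

**Lemma 1.** *Whenever the terms are defined, the following hold.*

*(a) $T_{a+b}(\nu,u+v)\le T_a(\nu,u)+T_b(\nu,v)$.*

*(b) If a cloud $\mu$ satisfies $\mu(H)\le\nu(H)+\varepsilon$ for every open halfspace $H$, then $T_{a+\varepsilon}(\mu,u)\le T_a(\nu,u)$.*

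*(c) Moving each $y_i$ by $\eta_i$ changes $T_a(\nu,u)$ by at most $\|u\|\max_w\|\sum_iw_i\eta_i\|$, where $w$ ranges over the feasible weights of $\nu$.*

*Proof.* For (a), take minimizing clouds for the two terms on the right, and let $\nu'$ be their pointwise minimum. It has mass at least $|\nu|-a-b$. We have $h(\nu',u+v)\le h(\nu',u)+h(\nu',v)$, and $h$ is nondecreasing in the masses.

For (b), let $u\neq0$ and $q_\nu(s)=\inf\{t:\nu\{y:u^\top y>t\}\le s\}$. The minimum defining $T_a$ is attained by deleting the top mass $a$ in direction $u$, so
$$T_a(\nu,u)=\frac1\beta\int_a^{a+\beta}q_\nu(s)\,ds.$$
The hypothesis gives $q_\mu(s+\varepsilon)\le q_\nu(s)$.

For (c), observe that weights feasible for $\nu'\le\nu$ are feasible for $\nu$. ∎

**Random Committees:** We use two standard sampling bounds. Both can be found in [17], and the first follows from the theorem of Li, Long and Srinivasan [16].

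**Lemma 2.** *Let $S$ be a uniformly random $k$-subset of an $n$-set.*

*(a) There is an absolute constant $C_0$ with the following property. Let a family of subsets have VC dimension at most $D$, let $0<\varepsilon,\delta<1/2$, and let $k\ge C_0\varepsilon^{-2}(D+\log(1/\delta))$. With probability at least $1-\delta$, every member $X$ satisfies $\big||X\cap S|/k-|X|/n\big|\le\varepsilon$.*

*(b) For a fixed subset $X$, $m=k|X|/n$ and $s>0$, we have $\mathrm P\{|X\cap S|\ge m+s\}\le2e^{-s^2/(2m+s)}$.*

The agents have no common coin, but they can avoid any fixed set of low density. Results of this type are due to [18], [19]. The Appendix proves the version we need.

**Lemma 3.** *Suppose that the agents can broadcast and that a fixed set of at most $n/3$ of them is faulty. For every finite set $U$ and $0<\delta\le1$, there is a protocol of fixed finite length that outputs a common element of $U$. For every fixed $U'\subseteq U$ with $|U'|\le\delta|U|$, the output lies in $U'$ with probability at most $C\delta^c$. This holds even if the faulty agents see all messages and speak last in each round.*

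## III. Problem Formulation and Algorithm Design

### A. Network Model

The agents $\mathcal V=\{1,\dots,n\}$ communicate synchronously and have independent private randomness. Agent $i$ has initial state $x_i\in\mathbb R^d$, where $d\ge2$. No bound on these states is assumed.

An unknown set $\mathcal F$ of at most $f$ agents is Byzantine, where $f\ge1$ is known. This set is fixed before the execution. Its members may collude, read every link, wait for the current messages of normal agents, and send different values to different neighbors. We write $\mathcal A=\operatorname{conv}\{x_i:i\notin\mathcal F\}$ and
$$g=n-(d+1)f,\qquad\theta=g/n,\qquad\kappa=1-\theta .$$

**Assumption 1.** We have $g\ge1$, and the network supports Byzantine broadcast. That is, within a known number of steps, any agent can deliver a value so that all normal agents obtain the same value, which is the sender's if the sender is normal.

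Since $g\ge1$ implies $n>3f$, broadcast is available on complete graphs [22] and on known $(2f+1)$-connected undirected graphs [23]. It is also available on a known time-varying digraph if, in each window of a fixed length, every ordered pair is joined by an edge or by $2f+1$ internally disjoint time-respecting paths. In that case majority voting over the paths simulates a complete graph. Missing or malformed messages are read as zero.

### B. Privacy Attackers

The attacker observes the transcript $\mathbf Y$ of all messages. This covers eavesdroppers as well as the faulty agents. Let $P_{\mathbf x}$ be the law of $\mathbf Y$ when the normal initial states are $\mathbf x$.

**Definition 1** ($\rho$-CGP, following [1])**.** A protocol satisfies $\rho$-CGP if
$$D_\alpha(P_{\mathbf x}\|P_{\mathbf x'})\le\alpha\rho\max_{i\notin\mathcal F}\|x_i-x_i'\|^2$$
for all $\mathbf x,\mathbf x'$, all $\alpha>1$, every $\mathcal F$, and every faulty strategy. The strategy is the same randomized function of the observed messages in both executions.

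### C. Algorithm Design

The algorithm uses committees of doubling sizes. Small committees report accurately, while large ones report coarsely and serve as safeguards.

There are two tuning parameters, $K\ge K_0$ and $0<\tau\le1$. The absolute constants $K_0\ge1$ and $c_0>0$ are fixed in the proof of Lemma 5. Put
$$\beta=\frac\theta2,\qquad p=\frac{1-3\theta/4}{d+1},\qquad k=\min\Big\{n,\Big\lceil\frac{K(d+1)}{\theta^2}\Big\rceil\Big\},$$
$$\sigma^2=\frac{k}{\tau\rho},\qquad\Gamma=2\sqrt{\frac d{\theta k}}+\sqrt{2\log\frac{4e}\theta}\ \ge 2 .$$
Let $L\ge0$ be the least integer with $2^Lk\ge n$. For the *levels* $0\le\ell\le L$, set
$$k_\ell=\min\{n,2^\ell k\},\qquad\sigma_\ell=2^\ell\sigma,\qquad r_\ell=6\Gamma(\sigma_\ell-\sigma),\qquad\varepsilon_\ell=\frac{\theta\,2^{-\ell/4}}{32}.$$
Then $\sum_\ell\varepsilon_\ell<\theta/4$. Finally, let $\delta_\ell=\exp(-c_0K2^{\ell/2})$ for $\ell\ge1$, and $\delta_0=\min\{1,e^{-c_0K}+kf/n\}$.

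Committee $S_\ell$ has $k_\ell$ members, and each member $i$ broadcasts a report $y_{\ell,i}$. For $B\subseteq\mathcal V$, let $\nu^B_\ell$ be the cloud of these reports, with mass $1/k_\ell$ for $i\notin B$ and mass zero for $i\in B$. A *candidate* is a set $B$ with $|B|\le f$.

**Definition 2.** A candidate $B$ is *$\ell$-consistent* if $|B\cap S_m|\le pk_m$ for $\ell\le m\le L$, and
$$T_{a+\varepsilon_m}(\nu_m^B,u)\le T_a(\nu_{m+1}^B,u)+(r_{m+1}-r_m)\|u\|\tag{1}$$
for all $\ell\le m<L$, all $u\in\mathbb R^d$, and all $0\le a\le1-p-\beta-\varepsilon_m$.

Every candidate is $L$-consistent, because $f\le pn$. Let $\ell(B)$ be the least level at which $B$ is consistent, and put
$$\mathcal K_B=Z\big(\nu^B_{\ell(B)}\big)+r_{\ell(B)}\mathbb B .$$
Using the finest level that agrees with the coarser ones is in the spirit of Lepski's method [24].

**Algorithm 1.**

1. **Selection phase.** Set $S_L=\mathcal V$. For each $\ell<L$, choose $S_\ell$ among the $k_\ell$-subsets of $\mathcal V$ by Lemma 3 with parameter $\delta_\ell$.
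2. **Transmission phase.** For each $\ell$, every $i\in S_\ell$ broadcasts $y_{\ell,i}=x_i+\eta_{\ell,i}$, with fresh noise $\eta_{\ell,i}\sim\mathcal N(0,\sigma_\ell^2I_d)$.
3. **Calculation phase.** Compute the point $z$ of least norm in the intersection of the sets $\mathcal K_B$ over all candidates.
4. **Refinement phase.** If $\tau=1$ or $z\notin Z(\nu_0^\emptyset)$, set $\xi=z$. Otherwise, take the feasible weights $w$ of least norm with $z=\sum_iw_iy_{0,i}$. Each $i$ with $w_i>0$ broadcasts $y_i'=x_i+\eta_i'$, with fresh Gaussian noise of covariance $I_d/(2(1-\tau)\rho w_i)$. Let $\xi$ be the projection of $\sum_iw_iy_i'$ onto $z+4\Gamma\sigma\mathbb B$.
5. **Update phase.** Every normal agent replaces its state by $\xi$.

**Remark 1.** For fixed parameters, condition (1) is semialgebraic in the reports. It can therefore be decided in real arithmetic, and $z$ and $\xi$ are measurable. Like the safe-area rule of [3], the calculation ranges over all candidates, and we do not claim polynomial running time.

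### D. Problem of Interest

A *consensus protocol* is any protocol, possibly of infinite length, whose normal states converge to a common final value $\xi$ that is a function of $\mathbf Y$. This is the case whenever the transmitted states converge to $\xi$, as intended in PP-ADRC.

**Definition 3.** The error of a consensus protocol is
$$\mathrm{Err}=\sup\ \mathbb E\big[\operatorname{dist}(\xi,\mathcal A)^2\big],$$
where the supremum is over initial states, faulty sets and faulty strategies. The infimum of $\mathrm{Err}$ over all $\rho$-CGP consensus protocols is denoted by $\mathrm{Err}^*$.

We ask how $\mathrm{Err}^*$ depends on $n$, $f$, $d$ and $\rho$.

**Remark 2.** Theorem 1 of [1] asserts mean-square agreement and $\mathbb E[x_i(t)]\in\mathcal A$, where $x_i(t)$ is the state at time $t$. For $d=2$, it assumes only that fewer than a third of each in-neighborhood is faulty and that the normal graph is repeatedly reachable. Two examples explain why we use Definition 3 and Assumption 1 instead.

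First, take five agents on a complete graph, one of them faulty, with all normal states zero. A normal agent receives three normal reports $y_1,y_2,y_3$. The faulty agent sends it $(y_1+y_2+y_3+y_*)/4$, where $y_*$ is the report with the largest first coordinate. This point is interior to the triangle, so it is the unique centerpoint. Its first coordinate has positive mean, and hence $\mathbb E[x_i(1)]\notin\mathcal A$. The proof in [1] overlooks that the centerpoint weights depend on the noise.

Second, take two triangles $P,Q$ and two nonadjacent agents $a,b$, each joined to all of $P\cup Q$. The hypotheses of [1] hold for any single fault. Following [25], run any algorithm on the ring of copies
$$P_0,\ a_0,\ Q_0,\ b_1,\ P_1,\ a_1,\ Q_1,\ b_0,$$
with initial state $0$ for subscript $0$ and $Me_1$ for subscript $1$. Each of the arcs $(P_0,a_0,Q_0)$, $(P_1,a_1,Q_1)$ and $(Q_1,b_0,P_0)$ is a legal execution in which one faulty agent simulates the rest. So $P_0$ must end near $0$ and $Q_1$ near $Me_1$, while the two must agree. For large $M$, this rules out both safety in expectation and bounded error.

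## IV. Convergence Analysis

### A. Resilient Vector Consensus

We first show that the calculation phase always has a solution. We then show that the true faulty set is usually consistent down to a low level.

**Lemma 4.** *For arbitrary committees and arbitrary reports, $\bigcap_B\mathcal K_B\ne\emptyset$.*

*Proof.* By Helly's theorem, it suffices to consider $d+1$ candidates $B_0,\dots,B_d$, not necessarily distinct. Write $\ell_j=\ell(B_j)$, and number them so that $\ell_0$ is smallest.

Suppose that their regions have no common point. Then the product of these compact convex regions is strictly separated from the diagonal of $(\mathbb R^d)^{d+1}$. This gives vectors $u_j$ such that
$$\sum_{j=0}^du_j=0,\qquad\sum_{j=0}^d\big(h_j+r_{\ell_j}\|u_j\|\big)<0,\qquad\text{where }h_j=h\big(\nu_{\ell_j}^{B_j},u_j\big).\tag{2}$$

For $m\ge\ell_0$, abbreviate $\nu_m=\nu_m^{B_0}$. This cloud has mass at least $1-p$. For $j\ge1$, deleting $B_j$ from $\nu_{\ell_j}$ removes mass at most $p$ and leaves a cloud that is at most $\nu_{\ell_j}^{B_j}$. Therefore
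$$T_p(\nu_{\ell_j},u_j)\le h_j.\tag{3}$$

For $\ell_0\le m\le L$, define
$$J_m=\{j\ge1:\ell_j\ge m\},\qquad v_m=\sum_{j\in J_m}u_j,\qquad a_m=p|J_m|+\sum_{s=m}^{L-1}\varepsilon_s .$$
Since $a_m\le dp+\theta/4=1-p-\beta$, all terms below are defined. We prove by downward induction that
$$T_{a_m}(\nu_m,v_m)\le\sum_{j\in J_m}\big(h_j+(r_{\ell_j}-r_m)\|u_j\|\big).\tag{4}$$
For $m=L$, this follows from (3) and Lemma 1(a). Assume it for $m+1$, where $m\ge\ell_0$. As $B_0$ is $\ell_0$-consistent, (1) and the triangle inequality give
$$T_{a_{m+1}+\varepsilon_m}(\nu_m,v_{m+1})\le\sum_{j\in J_{m+1}}\big(h_j+(r_{\ell_j}-r_m)\|u_j\|\big).$$
Adding the indices $j\ge1$ with $\ell_j=m$, by (3) and Lemma 1(a), gives (4).

At $m=\ell_0$ we have $v_m=-u_0$. A last application of Lemma 1(a) yields
$$0=T_{a_m}(\nu_m,0)\le T_{a_m}(\nu_m,-u_0)+h_0\le\sum_{j=0}^d\big(h_j+r_{\ell_j}\|u_j\|\big).$$
This contradicts (2). ∎

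**Remark 3.** In this proof each discrepancy $\varepsilon_m$ is charged once, rather than once per candidate. A discrepancy of order $\theta$ is therefore enough, in place of $\theta/d$. This is why the smallest committee has size linear in $d$.

Now fix the initial states, $\mathcal F$, and the faulty strategy. Let $\mu_\ell$ be the cloud of the true states $x_i$, $i\in S_\ell\setminus\mathcal F$, each with mass $1/k_\ell$. Call $S_\ell$ *representative* if
$$|\mathcal F\cap S_\ell|\le pk_\ell\quad\text{and}\quad|\mu_\ell(H)-\mu_L(H)|\le\varepsilon_\ell/2\ \text{ for all open halfspaces }H.$$
Let $\Lambda_\ell$ be the maximum of $\|\sum_iw_i\eta_{\ell,i}\|$ over the feasible weights of $\mu_\ell$, or zero if there are none. Call level $\ell$ *good* if $S_\ell$ is representative and $\Lambda_\ell\le2\Gamma\sigma_\ell$.

**Lemma 5.** *For suitable $K_0$ and $c_0$, the following hold.*

*(a) $\mathrm P\{\Lambda_\ell>(\Gamma+t)\sigma_\ell\}\le e^{-t^2/2}$ for all $t\ge0$.*

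*(b) A level $1\le\ell\le L$ fails to be good with probability at most $C\exp(-cK2^{\ell/2})$.*

*(c) If $L\ge1$, then with probability at least $1-C\delta_0^c$, level $0$ is good and $S_0\cap\mathcal F=\emptyset$.*

*(d) If levels $m$ and $m+1$ are good, then (1) holds at $m$ for $B=\mathcal F$.*

*Proof.* Condition on the committees and put $b=\max\{1,\lfloor\beta k_\ell\rfloor\}$, so that $b\ge\theta k_\ell/4$. Every feasible weight vector is a convex combination of uniform distributions on $b$-subsets of $S_\ell\setminus\mathcal F$. There are at most $(ek_\ell/b)^b\le(4e/\theta)^b$ such subsets.

By Gaussian concentration, the average noise on one subset has norm above $\sigma_\ell(\sqrt{d/b}+s)$ with probability at most $e^{-bs^2/2}$. Taking $s=\sqrt{2\log(4e/\theta)}+t$ and a union bound gives
$$\mathrm P\{\Lambda_\ell>(\Gamma+t)\sigma_\ell\}\le e^{-bt^2/2}.$$
This proves (a). If $L\ge1$, then $k_\ell\ge2^{\ell-1}K(d+1)/\theta^2$ for all $\ell$. With $t=\Gamma\ge2$, we obtain
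$$\mathrm P\{\Lambda_\ell>2\Gamma\sigma_\ell\}\le e^{-\theta k_\ell/2}\le e^{-K2^{\ell}/2}.\tag{5}$$

The committee $S_L$ is always representative. For $\ell<L$, consider first a uniformly random $k_\ell$-subset. By Lemma 2(b) with $s=\theta k_\ell/(4(d+1))$, it has more than $pk_\ell$ faulty members with probability at most $2e^{-K2^\ell/36}$. The sets $\{i\notin\mathcal F:x_i\in H\}$ have VC dimension at most $d+1$, and
$$k_\ell(\varepsilon_\ell/2)^2\ge K(d+1)2^{\ell/2}/4096.$$
By Lemma 2(a), we can therefore choose $c_0$ small and then $K_0$ large so that at most a fraction $\exp(-c_0K2^{\ell/2})$ of the subsets is not representative.

At level $0$, the subsets that meet $\mathcal F$ form a further fraction at most $kf/n$. All these families of subsets are fixed before the execution. Lemma 3 and (5) now give (b) and (c).

For (d), note that $\mu_m(H)\le\mu_{m+1}(H)+\varepsilon_m$ for every $H$. Lemma 1(b) and 1(c) give
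$$\begin{aligned}T_{a+\varepsilon_m}(\nu_m^{\mathcal F},u)&\le T_{a+\varepsilon_m}(\mu_m,u)+\Lambda_m\|u\|\\&\le T_a(\mu_{m+1},u)+\Lambda_m\|u\|\\&\le T_a(\nu_{m+1}^{\mathcal F},u)+(\Lambda_m+\Lambda_{m+1})\|u\|.\end{aligned}$$
Finally, $\Lambda_m+\Lambda_{m+1}\le6\Gamma\sigma_m=r_{m+1}-r_m$. ∎

**Theorem 1.** *Under Assumption 1, all normal agents running Algorithm 1 hold the same value $\xi$ after a number of steps fixed in advance. With $K=K_0$ and $\tau=1$,*
$$\mathrm{Err}\le\frac C\rho\left[\frac d\theta+\min\Big\{n,\frac d{\theta^2}\Big\}\log\frac2\theta\right].$$

*Proof.* Lemma 4 shows that $z$ exists. The value $\xi$ depends only on broadcast values, and each phase has fixed length. This proves agreement.

Consider any $K$ and $\tau$. If $\ell(\mathcal F)=\ell$, then $z$ is within $r_\ell$ of $Z(\nu_\ell^{\mathcal F})$. Every point of that set is within $\Lambda_\ell$ of $\mathcal A$. Thus
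$$\operatorname{dist}(z,\mathcal A)\le6\Gamma\sigma_\ell+\Lambda_\ell .$$
By Lemma 5(a), the eighth moment of the right side is at most $C(2^\ell\Gamma\sigma)^8$.

If $\ell(\mathcal F)=\ell\ge2$, then $\mathcal F$ is $\ell$-consistent but not $(\ell-1)$-consistent. By Lemma 5(d), level $\ell-1$ or level $\ell$ is not good. By Lemma 5(b), this has probability at most $C\exp(-c2^{\ell/2})$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[\operatorname{dist}(z,\mathcal A)^4\big]\le C\Gamma^4\sigma^4\sum_{\ell=0}^L16^\ell\,\mathrm P\{\ell(\mathcal F)=\ell\}^{1/2}\le C\Gamma^4\sigma^4.\tag{6}$$
By the choice of parameters,
$$\Gamma^2\sigma^2\le\frac C{\tau\rho}\Big[\frac d\theta+k\log\frac2\theta\Big].\tag{7}$$
For $K=K_0$ and $\tau=1$, we have $\xi=z$ and $k\le C\min\{n,d/\theta^2\}$. The bound follows. ∎

### B. Distribution of Final Value

When $\kappa=(d+1)f/n$ is small, the smallest committee usually contains no faulty agent. Almost the whole budget can then be spent in the refinement phase.

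**Theorem 2.** *There is an absolute constant $\kappa_0>0$ with the following property. Suppose that Assumption 1 holds and $\kappa\le\kappa_0$. Then $K$ and $\tau$ can be chosen, depending only on $\kappa$, so that for all initial states, faulty sets and strategies,*
$$\xi=\bar x+\zeta+\omega$$
*on a possibly enlarged probability space. Here $\bar x\in\mathcal A$ almost surely, $\zeta\sim\mathcal N(0,I_d/(2\rho))$ is independent of $\bar x$, and $\mathbb E\|\omega\|^2\le C\kappa^cd/\rho$. Consequently,*
$$\mathrm{Err}\le(1+C\kappa^c)\frac d{2\rho},\qquad\operatorname{dist}(\mathbb E[\xi],\mathcal A)\le C\kappa^c\sqrt{d/\rho}.$$

*Proof.* Take $K=K_0\log(1/\kappa)$. Since $n\ge(d+1)/\kappa$, a small $\kappa_0$ ensures that $\theta\ge1/2$, $L\ge1$, $d\le k\le CKd$, and $kf/n\le CK\kappa$.

Let $G$ be the event that all levels are good and $S_0\cap\mathcal F=\emptyset$. By Lemma 5, $\mathrm P(G^{\mathsf c})\le C\kappa^{c_1}$ for an absolute constant $c_1>0$, whatever the value of $\tau$. Take $\tau=\kappa^{c_1/4}$, and decrease $\kappa_0$ so that $\tau\le1/2$. Then $\Gamma\ge2$ and (7) give
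$$\frac{4d}{\tau\rho}\le\Gamma^2\sigma^2\le\frac{CKd}{\tau\rho}.$$

On $G$ we have $\ell(\mathcal F)=0$. Since $r_0=0$, it follows that $z\in Z(\nu_0^{\mathcal F})=Z(\nu_0^\emptyset)$. The refinement is therefore carried out, and only normal agents report in it. On $G$, put
$$\bar x=\sum_iw_ix_i,\qquad\zeta'=\sum_iw_i\eta_i'.$$
Conditionally on everything before the refinement, $\zeta'$ is centered Gaussian with covariance
$$\sum_{i:w_i>0}\frac{w_i^2}{2(1-\tau)\rho w_i}I_d=\frac{I_d}{2(1-\tau)\rho}.$$
Off $G$, let $\bar x$ be the point of $\mathcal A$ nearest to $z$, and let $\zeta'$ be an independent Gaussian vector with this covariance. Both $G$ and $\bar x$ are determined before the refinement, so $\zeta'$ is independent of them.

On $G$, we have $\|\bar x-z\|\le\Lambda_0\le2\Gamma\sigma$. The projection thus moves $\bar x+\zeta'$ only if $\|\zeta'\|>2\Gamma\sigma$, and then by at most $\|\zeta'\|$. Hence
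$$\mathbb E\big[\|\xi-\bar x-\zeta'\|^2\mathbf 1_G\big]\le\frac{\mathbb E\|\zeta'\|^4}{4\Gamma^2\sigma^2}\le\frac{C\tau d}\rho .$$
Off $G$, we have $\|\xi-\bar x-\zeta'\|\le4\Gamma\sigma+\operatorname{dist}(z,\mathcal A)+\|\zeta'\|$. By (6) and Cauchy–Schwarz,
$$\mathbb E\big[\|\xi-\bar x-\zeta'\|^2\mathbf 1_{G^{\mathsf c}}\big]\le C\Gamma^2\sigma^2\,\mathrm P(G^{\mathsf c})^{1/2}\le\frac{CK\kappa^{c_1/4}d}\rho .$$

Set $\zeta=\sqrt{1-\tau}\,\zeta'$, so that $\|\zeta-\zeta'\|\le\tau\|\zeta'\|$. The bound on $\omega=\xi-\bar x-\zeta$ follows. The two consequences follow from Minkowski's inequality and from $\mathbb E[\bar x]\in\mathcal A$, after decreasing $c$. ∎

## V. Privacy Analysis

### A. $\rho$-CGP in Resilient Vector Consensus

**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies $\rho$-CGP for every choice of $K$ and $\tau$.*

*Proof.* Fix $\mathcal F$ and its strategy, and let $\Delta=\max_{i\notin\mathcal F}\|x_i-x_i'\|$. Initial states are used only to form the reports in phases 2 and 4. Given the reports drawn so far and the earlier messages, every other message has the same conditional law in both executions.

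Given the preceding transcript, the normal reports of either phase are independent Gaussian vectors whose variances are determined by that transcript. Their conditional Rényi divergence in phase 2 is at most
$$\alpha\Delta^2\sum_{\ell=0}^L\frac{k_\ell}{2\sigma_\ell^2}\le\alpha\Delta^2\tau\rho\sum_{\ell\ge0}2^{-\ell-1}=\alpha\tau\rho\Delta^2 .$$
In phase 4 it is at most $\alpha\Delta^2\sum_i(1-\tau)\rho w_i=\alpha(1-\tau)\rho\Delta^2$.

Both bounds hold for every history. Successive conditioning bounds the $\alpha$th moment of the likelihood ratio by $\exp(\alpha(\alpha-1)\rho\Delta^2)$, as required. ∎

**Remark 4.** Definition 1 gives each individual state $\rho$-CGP as well. It does not require the budget to be divided equally, and Algorithm 1 does not give each agent the parameter $\rho/n$ that equal noise would give. The gain in accuracy comes from concentrating the budget on agents chosen after the faulty set is fixed.

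### B. Trade-off between Privacy and Accuracy

The next lemma bounds the information revealed by any transcript that decides a majority with a gap. It uses the product structure of transcripts, as in information complexity [26]. For $g=1$, it parallels the $N\log N$ lower bound for computing majority with noisy queries [27].

**Lemma 6.** *Let $N=2f+g$ with $g\ge1$. For $s\in\{\pm1\}^N$, let the law $P_s$ have density $\prod_i(1+m_is_i)$ with respect to $Q$, where the $m_i$ are functions with values in $(-1,1)$. Suppose that $\mathrm{KL}(P_s\|P_{s'})\le D$ for all $s,s'$. Suppose also that some event $W$ has $P_s(W)\ge0.98$ when $\sum_is_i\ge g$, and $P_s(W)\le0.02$ when $\sum_is_i\le-g$. Then*
$$D\ge cN\log(1+N/g^2).$$

*Proof.* The law $Q$ is the uniform mixture of the $P_s$. Under a uniform prior on $s$, the posterior makes the $s_i$ independent with means $m_i$. Put $\lambda_i=\log\frac{1+m_i}{1-m_i}$. Then
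$$\mathbb E_{P_s}\sum_is_i\lambda_i=\mathrm{KL}(P_s\|P_{-s})\le D.\tag{8}$$
Averaging over $s$ and using $m_i\lambda_i\ge2m_i^2$ gives $\mathbb E_Q\sum_im_i^2\le D/2$.

*Step 1: $D\ge c\min\{N,N^2/g^2\}$.* Let $t=(g+4\sqrt N)/N$. If $t>1/2$, the minimum is at most $256$, and Pinsker's inequality gives $D\ge1$.

Otherwise, let $P^\pm$ be the mixtures in which the $s_i$ are independent with mean $\pm t$. Their densities are $\prod_i(1\pm tm_i)$. Chebyshev's inequality gives $P^+(W)\ge0.9$ and $P^-(W)\le0.1$. One of the two is thus at total variation distance at least $0.4$ from $Q$. By Pinsker's inequality,
$$0.32\le\mathrm{KL}(Q\|P^+)+\mathrm{KL}(Q\|P^-)=-\mathbb E_Q\sum_i\log(1-t^2m_i^2)\le\tfrac23t^2D .$$
This proves the claim of Step 1, and also the lemma when $g\ge\sqrt N$.

*Step 2: the case $g<\sqrt N$.* We have
$$\exp\Big(\sum_i\max\{0,-s_i\lambda_i\}\Big)=\max_{s'}\frac{dP_{s'}}{dP_s},$$
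and the right side has $P_s$-expectation at most $2^N$. Jensen's inequality and (8) give $\mathbb E_{P_s}\sum_i|\lambda_i|\le D+2N$. So the event $\Omega=\{\sum_i|\lambda_i|\le4D+8N\}$ has probability at least $3/4$ under every $P_s$.

Let $q(j)$ be the posterior probability that exactly $j$ signs are positive. On $\Omega$, the variance of this distribution satisfies
$$v=\frac14\sum_i(1-m_i^2)\ge\frac14\sum_ie^{-|\lambda_i|}\ge\frac N4e^{-4D/N-8}.$$
It is the law of a sum of independent Bernoulli variables, so its characteristic function has modulus at most $e^{-2v\phi^2/\pi^2}$ for $|\phi|\le\pi$. Fourier inversion gives
$$|q(j+1)-q(j)|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\phi|e^{-2v\phi^2/\pi^2}d\phi\le\frac1v .$$

Let $P^{(j)}$ be the average of $P_s$ over patterns with $j$ positive signs. Its density is $q(j)/b_j$, where $b_j=2^{-N}\binom Nj$. Since $g<\sqrt N$, Stirling's formula gives $b_f=b_{f+g}\ge c/\sqrt N$. Therefore
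$$0.71\le P^{(f+g)}(W\cap\Omega)-P^{(f)}(W\cap\Omega)\le\frac{Cg}{\sqrt N}\,e^{4D/N}.$$
It follows that $D\ge\frac N8\log(N/g^2)-CN$. Together with $D\ge cN$ from Step 1, this proves the lemma. ∎

**Theorem 4.** *Let $g\ge1$. On any network, every $\rho$-CGP consensus protocol satisfies*
$$\mathrm{Err}\ge\frac1\rho\max\Big\{\frac d2,\ c\,f\log\Big(1+\frac f{g^2}\Big)\Big\}.$$

*Proof.* Suppose that $\mathrm{Err}=R^2<\infty$.

*First bound.* We use the Chapman–Robbins argument [28]. Let all agents be normal with the same state $x$, and put $\psi(x)=\mathbb E_x[\xi]$. Then $\|\psi(x)-x\|\le R$ and $\sum_j\operatorname{var}_x(\xi_j)\le R^2$. Definition 1 with $\alpha=2$ and Cauchy–Schwarz give, for $t>0$,
$$\big(\psi_j(x+te_j)-\psi_j(x)\big)^2\le\big(e^{2\rho t^2}-1\big)\operatorname{var}_x(\xi_j).$$
Average over $x\in t\{0,\dots,M-1\}^d$, where $M>2R/t$. The increments telescope, so their average is at least $t-2R/M$. Applying Jensen's inequality and summing over $j$, we get
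$$R^2\ge\frac{d(t-2R/M)^2}{e^{2\rho t^2}-1}.$$
Letting $M\to\infty$ and then $t\to0$ gives $R^2\ge d/(2\rho)$.

*Second bound.* Put $\Delta=30R$. For each $j=2,\dots,d$, place a group of $f$ agents at $d\Delta e_j$. Place the remaining $N=2f+g$ agents at $s_i\Delta e_1$, where $s\in\{\pm1\}^N$. Let every agent follow the protocol, and let $P_s$ be the law of the transcript. Privacy gives
$$\mathrm{KL}(P_s\|P_{s'})\le D:=4\rho\Delta^2 .$$

The same execution is legal with any set of at most $f$ agents declared faulty. Declaring group $j$ faulty shows that $\mathbb E[\xi_j^2]\le R^2$ for $j\ge2$.

If $\sum_is_i\le-g$, then at most $f$ signs are positive, and we may instead declare those agents faulty. The hull then lies in the hyperplane $z_1-\frac1d\sum_{j\ge2}z_j=-\Delta$, whose normal vector has length at most $2$. Minkowski's inequality gives $\mathbb E[(\xi_1+\Delta)^2]\le9R^2$, and hence $P_s\{\xi_1>0\}\le0.01$. Symmetrically, $P_s\{\xi_1>0\}\ge0.99$ if $\sum_is_i\ge g$.

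There are finitely many patterns $s$. The event $\{\xi_1>0\}$ can therefore be approximated within $0.01$, under all $P_s$ at once, by an event $W$ depending on a finite prefix of the transcript. Restrict all laws to that prefix, which does not increase their divergences.

Because private randomness is independent, the likelihood of the prefix is a product with one factor per agent. Each factor depends on $s$ only through that agent's sign. Dividing by the uniform mixture gives densities $\prod_i(1+m_is_i)$. Since the divergences are finite, $|m_i|<1$ almost surely. Lemma 6 now gives $3600\rho R^2\ge cN\log(1+N/g^2)$, and $N\ge f$ completes the proof. ∎

**Corollary 1.** *Under Assumption 1, the following hold.*

1. *If $\theta\ge\theta_0>0$, then $\mathrm{Err}^*=\Theta(d/\rho)$, with constants depending only on $\theta_0$.*
2. *As $(d+1)f/n\to0$, we have $\mathrm{Err}^*=(1+o(1))\,d/(2\rho)$, uniformly in $d$.*
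3. *For fixed $d$ and every $\theta>0$, there are constants $c_d,C_d>0$ depending only on $d$ such that*
$$c_d\min\{n,\theta^{-2}\}\le\rho\,\mathrm{Err}^*\le C_d\min\{n,\theta^{-2}\}\log(2/\theta).$$
4. *For fixed $d$ and fixed $a<1/2$, if $1\le g\le n^a$, then $\mathrm{Err}^*=\Theta(n\log n/\rho)$.*

*Proof.* Combine Theorems 1–4. For the upper bounds in the last two parts, note that $1/\theta\le\min\{n,\theta^{-2}\}$. For the lower bounds, use the term $d/2$ when $\theta\ge1/2$. When $\theta<1/2$, use the second term of Theorem 4 with $f\ge n/(2(d+1))$. ∎

## VI. Conclusion

On networks with Byzantine broadcast and a fixed fault margin, the optimal mean-square error of $\rho$-CGP resilient vector consensus is of order $d/\rho$, whatever the number of agents. As $(d+1)f/n\to0$, it approaches the error of a single Gaussian release. At the threshold $n=(d+1)f+1$ with $d$ fixed, it grows to order $n\log n/\rho$. The logarithmic gap in part 3 of Corollary 1 and the dependence on $d$ for vanishing margins remain open. So do polynomial-time computation, adaptively chosen faults, and networks without broadcast.

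## Appendix: Proof of Lemma 3

The proof combines Feige's lightest-bin protocol [20] with samplers, as in [19], [21]. Put $s=\lfloor\frac12\log_2(1/\delta)\rfloor$. We may assume that $s$ exceeds a large absolute constant, since the claim is otherwise trivial. Increasing $\delta$ by a factor less than $4$, we may also assume $\delta=2^{-2s}$.

*Step 1: reducing the participants.* Distribute $2^Js\ge60n$ seats as evenly as possible among the agents. Normal agents hold a fraction at least $0.65$ of them.

For $j=J,\dots,1$, each of the $2^js$ seats broadcasts a bit, which is uniform and independent for normal seats. The smaller group survives, with a fixed rule for ties. It is padded to $2^{j-1}s$ seats with dummies, which always send zero and count as faulty.

Let $\gamma_j=2^{-j/4}/40$. By Hoeffding's inequality applied to the normal bits, the normal fraction drops by more than $\gamma_j$ in round $j$ with probability at most $2\exp(-\gamma_j^22^{j-1}s)$. We have $\sum_{j\ge1}\gamma_j<0.15$. So, except with probability $Ce^{-cs}$, at least half of the final $s$ seats are normal.

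Condition on this event. If each seat broadcasts $b$ random bits, the result is an index in a set of size $M=2^{sb}$. Given the past, each value has probability at most $M^{-1/2}$. We call this a *draw*.

*Step 2: reducing the universe.* Write $N_b=2^{sb}$. Start with a list of length $N_b\ge|U|$, for some $b\ge3$, that repeats the elements of $U$ as evenly as possible. Mark the positions holding elements of $U'$. The marked density is at most $2\delta$.

For each $b\ge3$, we claim that there are $M=N_{b+1}^4$ sublists of $N_b$ positions out of $N_{b+1}$, with repetition allowed, that have the following property. For every marking of density at most $3\delta$, fewer than $N_{b+1}$ of the sublists raise the density by more than $\delta/b^2$.

To see this, choose all positions independently and uniformly. By Bernstein's inequality, one sublist raises the density that much with probability
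$$q\le\exp\big(-2^{s(b-2)}/(7b^4)\big)\le\frac1{4M},$$
because $s$ is large. For a fixed marking, at least $N_{b+1}$ sublists do so with probability at most $(Mq)^{N_{b+1}}\le4^{-N_{b+1}}$. There are at most $2^{N_{b+1}}$ markings, so the claim follows.

Fix these families as part of the protocol. Repeatedly replace the current list by a sublist chosen by a draw, until its length is $N_3$. The step from $N_{b+1}$ to $N_b$ selects an exceptional sublist with probability at most $N_{b+1}M^{-1/2}=1/N_{b+1}$. If no step does so, the density stays below $2\delta+\delta\sum_{b\ge3}b^{-2}\le3\delta$.

The last list then has length $2^{3s}$ and at most $3\cdot2^s$ marked positions. A final draw gives the output, which is marked with probability at most $3\cdot2^{-s/2}$. The total failure probability is at most $Ce^{-cs}\le C\delta^{c'}$ for an absolute $c'>0$. ∎
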